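# The Exact Singular Value Condition for Global Optimality in Fixed-Rank Problems with Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixed-rank least squares problems are usually solved by local methods, so one would like to know when a computed solution is globally optimal. Valtonen Örnhag, Olsson and Heyden answered this for their bilinear regulariser under the restricted isometry property (RIP): a gap between the singular values $\sigma_r$ and $\sigma_{r+1}$ of an auxiliary matrix suffices. A single missing entry, however, destroys the RIP.

We replace the RIP by a one-sided weighted inequality in which weights may vanish, and determine which spectra then imply global optimality. Let $\theta$ be the second singular value of the normalised weights, and let the residual entries be at most of order $\theta^{-\nu}$ relative to the signal, where $0\le\nu<1$. For incoherent, non-degenerate solutions and $\theta\to0$, the condition on the normalised singular values is
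$$\sigma_{r+1}^2+\dots+\sigma_{r+N}^2<\sigma_r^2,\qquad N=\lfloor 1/(1-\nu)\rfloor .$$

We prove sufficiency with an explicit error term, and show that every spectrum satisfying the reverse strict inequality occurs at a non-global local minimiser. The RIP is the case $\theta=0$, where the error term vanishes.

## 1 Introduction

For a fully observed matrix, the singular values decide whether a stationary rank $r$ approximation is the best one: the smallest retained value must dominate the largest discarded one. We ask what becomes of this rule for
$$\min_{\operatorname{rank}(X)\le r} f(X),\qquad f(X)=\|\mathcal A(X)-b\|^2, \tag{1}$$
where $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^p$ is linear. The main example is a sampling operator, for which $f(X)=\sum_{(i,j)\in\Omega}(X_{ij}-b_{ij})^2$. This problem is NP-hard already for $r=1$ [7].

To a candidate $X$ we associate
$$G=\mathcal A^*(b-\mathcal A(X)),\qquad Z=X+G. \tag{2}$$
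Under the RIP, the singular values of $Z$ can certify that $X$ solves (1). With missing data there is a further difficulty. A competitor may tend to infinity on unobserved entries, and a matrix of rank one can then fit several singular directions of $G$ at once. We determine how many.

## 2 Related Work

Larsson and Olsson [10] computed the convex envelope of the fixed-rank approximation problem. Olsson *et al.* [14] used the resulting regulariser with operators satisfying the RIP,
$$(1-\delta)\|D\|_F^2\le\|\mathcal A(D)\|^2\le(1+\delta)\|D\|_F^2,\qquad \operatorname{rank}(D)\le 2r. \tag{3}$$
They showed that a rank $r$ stationary point with
$$\sigma_{r+1}(Z)<(1-2\delta)\sigma_r(Z) \tag{4}$$
is the only stationary point of rank at most $r$. Valtonen Örnhag *et al.* [17] introduced a differentiable bilinear form of the regulariser. Their main result, [17, Theorem 3], states that a balanced rank $r$ local minimiser satisfying (4) solves (1). This is the theorem we improve.

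Carlsson *et al.* [2] work with only the lower bound in (3). The threshold $\|G\|_2<(1-\delta)\sigma_r(X)$ appears, in the language of restricted strong convexity, in Ha *et al.* [9]. We therefore do not regard the passage from $1-2\delta$ to $1-\delta$ as new in itself. McRae and Zhang [13] found sharp RIP thresholds for factorised problems. McRae [12] weakened the upper isometry bound but kept a lower one, which he notes fails for matrix completion.

For missing data, Ge *et al.* [5, 6] add a penalty enforcing incoherence, and Chen *et al.* [3] analyse nuclear norm regularisation. Both change the objective. Bhojanapalli and Jain [1] and Li *et al.* [11] recover a ground truth when the sampling pattern has a spectral gap, and our parameters $\theta,\mu,\ell$ are of the kind used there. Pimentel-Alarcón *et al.* [15] treat unique completability of generic exact data. These results do not identify the spectra at which a point with non-zero residual solves (1).

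Our contributions are:

- An optimality condition that contains [17, Theorem 3] and allows missing data, with no restriction on the competing matrices other than their rank.
- Counterexamples for every spectrum that strictly violates its limiting form.
- As a consequence, the exact number of singular values that must be taken into account.

## 3 Weighted Isometries

### 3.1 Bilinear Parameterisation and Stationary Points

Let $B$ and $C$ have $k>r$ columns, and let $\gamma_1\ge\dots\ge\gamma_k$ be the sorted values of $(\|B_i\|^2+\|C_i\|^2)/2$. The objective of [17] is $\mathcal F(B,C)=\tilde{\mathcal R}(B,C)+f(BC^T)$, where
$$\tilde{\mathcal R}(B,C)=\max_{z_1\ge\dots\ge z_k\ge0}\ \sum_{i>r}(2z_i\gamma_i-\gamma_i^2)-\sum_{i\le r}(z_i-\gamma_i)^2. \tag{5}$$
The *balanced factors* of a rank $r$ matrix with SVD $X=U\Sigma V^T$ are $U\sqrt\Sigma$ and $V\sqrt\Sigma$, padded with zero columns. We call $X$ *stationary* if it has rank $r$, $GX^T=0$ and $X^TG=0$.

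**Lemma 1.** *Let $X$ have rank $r$.*

*(a) If its balanced factors locally minimise $\mathcal F$, then $X$ is stationary and $\|G\|_2\le\sigma_r(X)$. Hence $\sigma_r(Z)=\sigma_r(X)$ and $\sigma_{r+l}(Z)=\sigma_l(G)$.*

*(b) If $X$ is a local minimiser of (1) and $\|G\|_2<\sigma_r(X)$, then its balanced factors locally minimise $\mathcal F$.*

*Proof.* (a) Varying the first $r$ columns keeps $\tilde{\mathcal R}=0$, which gives stationarity. Now put $\sqrt t$ times a leading singular pair of $G$ in column $r+1$. For small $t>0$,
$$\tilde{\mathcal R}\le\max_z\big(2tz-t^2-(z-\sigma_r(X))^2\big)=2t\sigma_r(X),$$
while $f$ changes by $-2t\|G\|_2+O(t^2)$.

(b) Near the balanced factors write $BC^T=Y+E$, where $Y$ comes from the first $r$ columns. Then $\|E\|_*\le\sum_{i>r}\gamma_i$, and convexity gives
$$f(Y+E)\ge f(Y)-2\|\mathcal A^*(b-\mathcal A(Y))\|_2\sum_{i>r}\gamma_i.$$
Taking $z_i=\max(\gamma_i,\gamma_r)$ in (5) gives $\tilde{\mathcal R}\ge\sum_{i>r}\gamma_i(2\gamma_r-\gamma_i)$. By continuity, $\mathcal F(B,C)\ge f(Y)\ge f(X)$ in a neighbourhood. □

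### 3.2 A Weighted Lower Bound

In place of (3) we assume
$$\|\mathcal A(D)\|^2\ge\sum_{i,j}W_{ij}D_{ij}^2,\qquad\operatorname{rank}(D)\le2r, \tag{6}$$
where $W$ is entrywise non-negative and has no zero row or column. The RIP gives (6) with $W_{ij}=1-\delta$. For a sampling operator, (6) is an identity with $W$ the mask $1_\Omega$.

Let $\omega=\sum_{i,j} W_{ij}$, and let $M_1,M_2$ be the diagonal matrices of row and column sums of $W$. Define
$$\theta=\sigma_2\big(M_1^{-1/2}WM_2^{-1/2}\big),\quad s_a=\omega^{-1}\sigma_a\big(M_1^{1/2}XM_2^{1/2}\big),\quad g_l=\sigma_l\big(M_1^{-1/2}GM_2^{-1/2}\big).$$
Lists of singular values are continued by zeros. The numbers $s_a$ and $g_l$ are the normalised versions of $\sigma_a(Z)$ and $\sigma_{r+l}(Z)$.

Regard $(i,j)$ as a random pair with law $w=W/\omega$, marginals $\pi,\rho$ and expectation $\mathbb E$. The SVD defining $s_a$ gives vectors $u_i,v_j\in\mathbb R^r$ with
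$$X_{ij}=u_i^T\Lambda v_j,\qquad\Lambda=\operatorname{diag}(s_1,\dots,s_r),\qquad\mathbb E[uu^T]=\mathbb E[vv^T]=I.$$
We need three more numbers.

- The coherence $\mu\ge r$ is the largest of the values $|u_i|^2$ and $|v_j|^2$.
- The number $\ell\le1$ is the smallest eigenvalue among the matrices $\mathbb E[vv^T\mid i]$ and $\mathbb E[uu^T\mid j]$. These are the normal matrices of alternating least squares.
- The residual size $K$ is the least constant with $|G_{ij}|\le Ks_rW_{ij}$ for all $i,j$. We assume that it is finite, which is automatic in both examples above. For a sampling operator, $Ks_r$ is the largest absolute residual.

Given $W$ and $X$, all these quantities are computable by standard linear algebra.

## 4 Optimality Conditions

By Lemma 1, the following theorem applies to the local minimisers considered in [17].

**Theorem 1.** *Assume (6) and let $X$ be stationary. For an integer $N\ge1$ put*
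$$h=(r\theta)^{2/(N+1)},\qquad\eta=32\big(\mu^2h+\mu NK^2h^N\big)^{1/6}.$$
*If $\eta<\ell$ and*
$$\sqrt{g_1^2+\dots+g_N^2}<(1-\eta)s_r, \tag{7}$$
*then $X$ is the unique global minimiser of (1).*

The proof is given in Part A of the supplementary material. Neither the dimensions nor the condition number of $X$ enter $\eta$.

Suppose that $X$ is as in Lemma 1(a), and that $W$ has constant row sums, constant column sums and mean entry $\bar w$. Then (7) reads
$$\sqrt{\sigma_{r+1}^2(Z)+\dots+\sigma_{r+N}^2(Z)}<(1-\eta)\,\bar w\,\sigma_r(Z).$$
Under the RIP we have $\bar w=1-\delta$, $\ell=1$ and $\theta=\eta=0$. Taking $N=1$ gives $\sigma_{r+1}(Z)<(1-\delta)\sigma_r(Z)$, which is weaker than (4). Thus Theorem 1 contains [17, Theorem 3].

Increasing $N$ admits larger residual entries. On a $d$-regular Ramanujan pattern, $\theta\le2/\sqrt d$. If $\mu$ is bounded and $d\to\infty$, then $\eta\to0$ for $N=1$ when $K=o(d^{1/4})$, for $N=2$ when $K=o(d^{1/3})$, and for $N=3$ when $K=o(d^{3/8})$.

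The next theorem shows that the additional singular values are needed. An *instance* consists of $\mathcal A,b,W$ satisfying (6), together with a rank $r$ matrix $X$ whose balanced factors locally minimise $\mathcal F$. We use the convention $0^0=1$.

**Theorem 2.** *Let $q\ge N\ge1$, $s_1\ge\dots\ge s_r>0$ and $g_1\ge\dots\ge g_q\ge0$, with*
$$g_1^2+\dots+g_N^2>s_r^2.$$
*There is a sequence of instances with exactly these normalised singular values, along which*
$$\theta\to0,\qquad\mu\to r,\qquad\ell\to1,\qquad K\theta^{1-1/N}=O(1),$$
*and $X$ is never a global minimiser of (1). If $g_1<s_r$, then $\mathcal A$ can be taken to be a sampling operator with mask $W$.*

The proof is given in Part B. Together the two theorems give the exact condition.

**Corollary 3.** *Fix $r$ and $0\le\nu<1$, and put $N=\lfloor1/(1-\nu)\rfloor$. Consider sequences of instances with $\theta\to0$ along which $\mu$, $1/\ell$ and $K\theta^\nu$ are bounded.*

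*(a) If $\limsup\,(g_1^2+\dots+g_N^2)/s_r^2<1$, then $X$ is eventually the unique global minimiser.*

*(b) Every finite spectrum with $g_1^2+\dots+g_N^2>s_r^2$ occurs along such a sequence in which $X$ is never a global minimiser.*

*Both statements hold with $N=\infty$ if the bound on $K\theta^\nu$ is replaced by $K\theta\sqrt{\log(1/\theta)}\to0$, this expression being read as $0$ when $\theta=0$.*

*Proof.* We have $1-1/N\le\nu<N/(N+1)$. The second inequality gives $K^2h^N\to0$, so $\eta\to0$ and (a) follows. The first inequality and Theorem 2 give (b).

For $N=\infty$, part (b) follows from Theorem 2 with $N=q$. In (a), instances with $\theta=0$ are covered by $N=1$. For the others, fix a small $h_0>0$ and apply Theorem 1 with $N+1=\lfloor2\log(r\theta)/\log h_0\rfloor$. Then $h\to h_0$ and $NK^2h^N=N(Kr\theta)^2/h\to0$. Hence $\limsup\eta$ can be made as small as we please. □

## 5 Why More Than One Singular Value?

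Let $r=1$, and let only the entry $(n,n)$ of an $n\times n$ matrix be missing. Take orthonormal vectors $x,y,e_n$ and the data
$$xx^T+\gamma(ye_n^T+e_ny^T),\qquad0<\gamma<1.$$
The point $X=xx^T$ is stationary with $f(X)=2\gamma^2$, and the non-zero singular values of $Z$ are $1,\gamma,\gamma$. With all entries observed, $X$ would be optimal. Now consider
$$Y_t=\gamma(y+te_n)(t^{-1}y+e_n)^T.$$
As $t\to\infty$, only the missing entry diverges, and $Y_t$ fits both terms of the residual. Thus $f(Y_t)\to1$, and $X$ is not optimal when $\gamma^2+\gamma^2>1$.

Divergence in a missing entry is a familiar reason for (1) to have no solution; see [7] and [2, Section 1.2]. The proof of Theorem 2 uses it on $N$ scales at once, with a staircase of missing blocks. Theorem 1 shows that, to leading order, no pattern with the same parameters does more harm.

## 6 Conclusions

We have extended the optimality theorem of [17] from the RIP to weighted lower bounds that allow missing data. In the limit $\theta\to0$ we have found exactly which spectra certify global optimality, apart from the case of equality.

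Sharpness refers to the worst pattern with the given parameters, and a particular pattern may allow more. The constant $32$ and the exponent $1/6$ have not been optimised, so numerical use requires very small $\theta$. Banded patterns, for which $\theta$ is close to one, are not covered. Like [17, Theorem 3], the result tests a given point and does not assert that an algorithm will find it.

# Supplementary Material

## A Proof of Theorem 1

We first show that a matrix at least as good as $X$ is close to $X$ outside a few rows and columns (Lemma 3). We then show that it equals $X$ (Lemma 4).

### A.1 Notation and Reweighting

Scale $X$ and $b$ so that $s_r=1$. For a vector- or matrix-valued function of $i$ alone, or of $j$ alone, write $\|\psi\|^2=\mathbb E|\psi|^2$, where $|\cdot|$ is the Euclidean or Frobenius norm. For an $m\times n$ matrix write $\|D\|_\otimes^2=\sum\pi_i\rho_jD_{ij}^2$. Its row $D_i$ is regarded as an element of $L^2(\rho)$. The coordinate functions of $u$ and $v$ are denoted by $u^a$ and $v^a$.

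The matrix defining $\theta$ has leading singular value $1$, with singular vectors $\sqrt\pi$ and $\sqrt\rho$. Hence, for functions $\phi$ of $i$ and $\psi$ of $j$,
$$\big\|\mathbb E[\psi\mid i]-\mathbb E\psi\big\|\le\theta\|\psi\|,\qquad\big|\mathbb E[\phi\cdot\psi]-\mathbb E\phi\cdot\mathbb E\psi\big|\le\theta\|\phi\|\|\psi\|, \tag{8}$$
and the same holds with rows and columns exchanged. We use $\theta$ only through (8).

Put $R_{ij}=G_{ij}/W_{ij}$ on the support of $W$, so that $|R|\le K$. The operator
$$\mathcal G:L^2(\rho)\to L^2(\pi),\qquad(\mathcal G\psi)(i)=\mathbb E[R\psi\mid i]=:\langle\mathcal G_i,\psi\rangle,$$
has singular values $g_l$. Stationarity means $\mathcal Gv^a=0$ and $\mathcal G^*u^a=0$ for all $a$. If $\operatorname{rank}(Y)\le r$ and $D=Y-X$, then (6) gives
$$f(Y)-f(X)\ge\omega\,\Phi(D),\qquad\Phi(D):=\mathbb E[D_{ij}^2-2R_{ij}D_{ij}]. \tag{9}$$

We use one external result, due to Cohen *et al.* [4, Theorem 2]. *For any $A\in\mathbb R^{n\times d}$ and positive numbers $c_1,\dots,c_n$, there is $t\in[0,1]^n$ such that $\sum_{j:\,t_j<1}c_j\le d$ and the $j$th leverage score of $\operatorname{diag}(t)A$ is at most $c_j$ for every $j$.* The leverage scores are the diagonal entries of the orthogonal projector onto the column space.

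**Lemma 2.** *Let $\mathcal E\subset L^2(\rho)$ be a subspace of dimension at most $2r$, and let $\varepsilon,\eta\in(0,1)$. There are $t\in[0,1]^n$ and a set $S$ of rows such that $\rho(t<1)\le\varepsilon$, $\pi(S)\le(16r\theta/\eta)^2/\varepsilon$, and*
$$\mathbb E[\psi^2\mid i]\ge(1-\eta/8)\|\psi\|^2\qquad\text{for all }\psi\in t\mathcal E,\ i\notin S.$$

*Proof.* Apply the cited theorem with $c_j=2r\rho_j/\varepsilon$ to $2r$ columns spanning $\sqrt\rho\,\mathcal E$. Then $\rho(t<1)\le\varepsilon$. Let the coordinates of $\varphi$ form an orthonormal basis of $t\mathcal E$. The leverage scores are $\rho_j|\varphi_j|^2$, so $|\varphi_j|^2\le2r/\varepsilon$. By (8),
$$\big\|\mathbb E[\varphi\varphi^T\mid i]-I\big\|^2\le\theta^2\,\mathbb E|\varphi|^4\le4r^2\theta^2/\varepsilon.$$
Let $S$ be the set where $|\mathbb E[\varphi\varphi^T\mid i]-I|>\eta/8$, and use Markov's inequality. □

### A.2 The Global Estimate

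**Lemma 3.** *Let $0<\eta<1$ and $\varepsilon>0$ satisfy*
$$g_1^2+\dots+g_N^2\le(1-\eta)^2,\qquad\varepsilon^{N+1}\ge(16r\theta/\eta)^2,\qquad\mu\varepsilon\le\eta/4.$$
*For every $Y$ of rank at most $r$ there are sets $S,T$ with $\pi(S),\rho(T)\le2\varepsilon$ such that $D=Y-X$ satisfies*
$$\Phi(D)\ge\frac\eta8\|D1_{S^c\times T^c}\|_\otimes^2-\frac{28\mu\varepsilon}\eta-6NK^2\varepsilon^N.$$

*Proof.* **Step 1: dividing the rows into classes.** Let $\mathcal V$ and $\mathcal Y$ be the row spaces of $X$ and $Y$, and put $t_{N+1}=1$. For $l=N,\dots,1$, apply Lemma 2 to $t_{l+1}(\mathcal V+\mathcal Y)$ with parameter $\varepsilon^l$. Call the exceptional set $S_l$, and let $t_l$ be the product of $t_{l+1}$ and the new weight. Put $t_0=0$ and $T_l=\{t_l<1\}$. Then
$$t_0\le t_1\le\dots\le t_N,\qquad\rho(T_l)\le2\varepsilon^l,\qquad\pi(S_l)\le\varepsilon^{N+1-l}.$$

Assign row $i$ to the class $\mathcal C_l$, where $l$ is the largest index with $i\notin S_l$, or to $\mathcal C_0$ if there is none. For $l<N$ we have $\mathcal C_l\subset S_{l+1}$, so $\pi(\mathcal C_l)\le\varepsilon^{N-l}$ for all $l$. Set $S=S_N=\mathcal C_N^c$ and $T=T_N$, and note that $\pi(S)\le\varepsilon$. Since $\theta\le\varepsilon^{N/2}/16$, (8) gives
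$$\sum_{l=0}^Nw(\mathcal C_l\times T_l)\le(N+1)\big(2\varepsilon^N+\theta\sqrt{2\varepsilon^N}\big)\le6N\varepsilon^N.$$

For real $x$ and $0\le t<1$,
$$(x^2-2Rx)-\big((tx)^2-2Rtx\big)\ge-\frac{1-t}{1+t}R^2\ge-K^2.$$
We may therefore replace $D_i$ by $t_lD_i$ on each $\mathcal C_l$ at a total cost of $6NK^2\varepsilon^N$. With $c=1-\eta/4$, Lemma 2 gives
$$\Phi(D)\ge\frac\eta8\|D1_{S^c\times T^c}\|_\otimes^2+\Psi-6NK^2\varepsilon^N,$$
where
$$\Psi=\sum_{l=1}^N\sum_{i\in\mathcal C_l}\pi_i\big(c\|t_lD_i\|^2-2\langle\mathcal G_i,t_lD_i\rangle\big).$$
It remains to prove $\Psi\ge-28\mu\varepsilon/\eta$.

**Step 2: eliminating one factor of $Y$.** This is variable projection [8], carried out in each class. Let $Q_l$ be the orthogonal projector of $L^2(\rho)$ onto $t_l\mathcal Y$, and put
$$d_l^a=(I-Q_l)(t_lv^a),\qquad\Delta^2=\sum_as_a^2\|d_N^a\|^2,\qquad e=\sqrt{2\mu\varepsilon}.$$
Since $\|d_l^a\|=\min_{y\in\mathcal Y}\|t_l(v^a-y)\|$ and $t_l\le t_N$, we have $\|d_l^a\|\le\|d_N^a\|$.

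For $i\in\mathcal C_l$ put $z_i=\sum_as_au_i^ad_l^a$, so that $(I-Q_l)(t_lD_i)=-z_i$. Minimising over the component in $t_l\mathcal Y$ gives
$$c\|t_lD_i\|^2-2\langle\mathcal G_i,t_lD_i\rangle\ge c\|z_i\|^2-c^{-1}\|Q_l\mathcal G_i\|^2+2\langle\mathcal G_i,z_i\rangle. \tag{10}$$

**Step 3: summing the three terms.** Since $\mathbb E[uu^T1_{\mathcal C_N}]\succeq(1-\mu\varepsilon)I$, the first term of (10) contributes at least $c(1-\mu\varepsilon)\Delta^2\ge(1-\eta/2)\Delta^2$.

For the second term, let $\chi_l$ be the operator norm of $1_{\mathcal C_l}\mathcal G$. For a non-empty class, $\chi_l=\|\mathcal G^*y_l\|$ for some unit function $y_l$ supported on $\mathcal C_l$. These functions are orthonormal, so Ky Fan's maximum principle gives
$$\sum_{l=1}^N\chi_l^2\le\sum_{l=1}^Ng_l^2\le(1-\eta)^2. \tag{11}$$
Let $P$ be the orthogonal projector onto $\mathcal V$. Using $\operatorname{rank}Q_l\le r$, $s_a\ge1$ and $\|v1_{T_l}\|\le e$, we obtain the Hilbert–Schmidt bound
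$$\|(I-P)Q_l\|_{HS}^2\le r-\|PQ_l\|_{HS}^2=\sum_a\|(I-Q_l)v^a\|^2\le(\Delta+e)^2.$$
As $\mathcal G=\mathcal G(I-P)$,
$$\sum_{i\in\mathcal C_l}\pi_i\|Q_l\mathcal G_i\|^2=\|1_{\mathcal C_l}\mathcal GQ_l\|_{HS}^2\le\chi_l^2(\Delta+e)^2.$$
By (11), the second term contributes at least $-(1-\eta)(\Delta+e)^2$.

For the third term,
$$\sum_{i\in\mathcal C_l}\pi_i\langle\mathcal G_i,z_i\rangle=\sum_as_a\langle u^a1_{\mathcal C_l},\mathcal Gd_l^a\rangle.$$
For $l<N$ this is at most $\chi_l\Delta\sqrt{\mu\pi(\mathcal C_l)}$ in modulus. These classes lie in $S$, so by (11) and Cauchy–Schwarz the bounds sum to at most $\Delta\sqrt{\mu\varepsilon}$. For $l=N$, the identity $\mathcal G^*u^a=0$ lets us replace $1_{\mathcal C_N}$ by $-1_S$, giving the bound $g_1\Delta\sqrt{\mu\varepsilon}$. The third term thus contributes at least $-4\Delta\sqrt{\mu\varepsilon}\ge-3e\Delta$.

Altogether,
$$\Psi\ge\frac\eta2\Delta^2-5e\Delta-e^2\ge-\frac{14e^2}\eta=-\frac{28\mu\varepsilon}\eta.\qquad\square$$

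### A.3 The Local Estimate

In the next lemma nothing is assumed about $Y$ on the exceptional rows and columns.

**Lemma 4.** *Suppose that $0<\eta\le\ell$, $g_1\le1-\eta$ and $\mu\theta\max(1,K)\le2^{-20}\eta^3$. Let $Y\ne X$ have rank at most $r$, and put $D=Y-X$. Suppose that sets $S,T$ and $\xi=\|D1_{S^c\times T^c}\|_\otimes$ satisfy*
$$\mu\pi(S),\ \mu\rho(T)\le2^{-20}\eta^2,\qquad\mu\xi^2\le2^{-16}\eta^3.$$
*Then $\Phi(D)>0$.*

*Proof.* **Step 1: coordinates.** Both $\mathbb E[uu^T1_{S^c}]$ and $\mathbb E[vv^T1_{T^c}]$ are at least $0.81I$, and $\xi\le2^{-8}$. Write $Y_{ij}=x_i\cdot y_j$ with $x_i,y_j\in\mathbb R^r$.

The matrix $\mathbb E[yv^T1_{T^c}]$ is invertible. Otherwise, take a unit vector $z$ in its kernel. Then $\psi=(v\cdot z)1_{T^c}$ has norm at most one and is orthogonal to every row of $Y$. This gives the contradiction
$$\xi\ge\|\langle X_i,\psi\rangle1_{S^c}\|\ge0.9\cdot0.81.$$

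After a change of basis in the factorisation we may thus assume $\mathbb E[(y-v)v^T1_{T^c}]=0$. With $\alpha=x-\Lambda u$ and $\beta=\Lambda(y-v)$,
$$D_{ij}=\alpha_i\cdot v_j+(u_i+\Lambda^{-1}\alpha_i)\cdot\beta_j,\qquad\mathbb E[\beta v^T1_{T^c}]=0. \tag{12}$$
The two summands are orthogonal on $S^c\times T^c$ for the product measure. The first gives $0.9\|\alpha1_{S^c}\|\le\xi$, so $\|\alpha1_{S^c}\|\le0.01$. The second then has norm at least $0.89\|\beta1_{T^c}\|$. Consequently
$$\|\alpha1_{S^c}\|^2+\|\beta1_{T^c}\|^2\le2\xi^2. \tag{13}$$

**Step 2: removing rows and columns.** We use a closure argument of the type familiar from expander codes [16]. Put
$$\tau=\eta/8,\qquad\zeta=\eta/(32\mu),\qquad S'=\{|\alpha|>\tau\},\qquad T'=\{|\beta|>\tau\}.$$
By (13),
$$m':=\pi(S')+\rho(T')\le\pi(S)+\rho(T)+2\xi^2/\tau^2\le\zeta/4.$$
If a set $J$ of columns has $\rho(J)\le\zeta/2$, then (8) and Chebyshev's inequality give
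$$\pi\{i:w(J\mid i)>\zeta\}\le\kappa\rho(J),\qquad\kappa:=4\theta^2/\zeta^2\le1/2,$$
and similarly for sets of rows. Starting from empty sets, iterate the monotone map
$$(S_*,T_*)\mapsto\big(\{i:w(T'\cup T_*\mid i)>\zeta\},\ \{j:w(S'\cup S_*\mid j)>\zeta\}\big).$$
By induction, $m_*=\pi(S_*)+\rho(T_*)$ never exceeds $m'$. From now on $(S_*,T_*)$ denotes the fixed point that is reached.

Put $\hat\alpha=\alpha1_{S_*^c}$, $\hat\beta=\beta1_{T_*^c}$ and $\Delta^2=\|\hat\alpha\|^2+\|\hat\beta\|^2$. At the fixed point,
$$m_*\le\kappa\big(m_*+\pi(S'\setminus S_*)+\rho(T'\setminus T_*)\big)\le m_*/2+\kappa\Delta^2/\tau^2.$$
Thus $m_*\le2^{19}\mu^2\theta^2\eta^{-4}\Delta^2$, and
$$\max(1,K^2)\,m_*\le2^{-21}\eta^2\Delta^2. \tag{14}$$
If $\Delta=0$, then $S_*$ and $T_*$ are empty, so $\alpha=\beta=0$ and $Y=X$. Hence $\Delta>0$.

**Step 3: a pointwise bound.** Put $L=\hat\alpha\cdot v+u\cdot\hat\beta$ and $H=\hat\alpha^T\Lambda^{-1}\hat\beta$. Let $F$ be the set of pairs with $i\in S_*$ or $j\in T_*$, and let $F'=F\cup(S'\times T')$. We claim that
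$$D^2-2RD\ge(1-\tau)L^2-2R(L+H)-\tau(|\hat\alpha|^2+|\hat\beta|^2)-2L^21_{F'}-2K^21_F.$$
There are three cases.

- Outside $F'$, we have $D=L+H$ and $|H|\le\tau\max(|\hat\alpha|,|\hat\beta|)$. Use $D^2\ge(1-\tau)L^2-H^2/\tau$.
- On $F'\setminus F$, we have $D=L+H$, and $D^2\ge0$ suffices.
- On $F$, we have $H=0$. The left side is at least $-K^2$, and the right side is at most $-L^2-2RL-2K^2\le-K^2$.

Stationarity gives $\mathbb E[RL]=0$. Given any $i\notin S_*$, or any $j\notin T_*$, the conditional probability of $F'$ is at most $\zeta$. Hence $\mathbb E[L^21_{F'}]\le2\mu\zeta\Delta^2$. Taking expectations and using (14),
$$\Phi(D)\ge(1-\eta/8)\,\mathbb EL^2-2\mathbb E[RH]-\big(\tfrac14+2^{-20}\big)\eta\Delta^2. \tag{15}$$

**Step 4: the quadratic terms.** Let $S_0$ be the set of rows where $\mathbb E[vv^T\mid i]$ has an eigenvalue below $1-\eta/4$, and define $T_0$ likewise. By (8), $\pi(S_0),\rho(T_0)\le(4\mu\theta/\eta)^2$. Put
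$$\Delta_1^2=\|\hat\alpha1_{S_0^c}\|^2+\|\hat\beta1_{T_0^c}\|^2.$$

By (12), $\mathbb E[\hat\beta v^T]=\mathbb E[\hat\beta v^T1_T]-\mathbb E[\beta v^T1_{T_*\setminus T}]$. So (13) and (14) give
$$|\mathbb E[\hat\beta v^T]|\le\sqrt{\mu\rho(T)}\,\Delta+\sqrt{2\mu m_*}\,\xi\le2^{-9}\eta\Delta.$$
Bessel's inequality gives $|\mathbb E[u\hat\alpha^T]|\le\Delta$. Applying (8) to $u\hat\alpha^T$ and $\hat\beta v^T$,
$$\big|\mathbb E[(\hat\alpha\cdot v)(u\cdot\hat\beta)]\big|\le(2^{-9}\eta+\mu\theta)\Delta^2\le2^{-8}\eta\Delta^2.$$
Since $\ell\ge\eta$, it follows that
$$\mathbb EL^2\ge(1-\eta/4)\Delta_1^2+\eta(\Delta^2-\Delta_1^2)-2^{-7}\eta\Delta^2. \tag{16}$$

The part of $2\mathbb E[RH]$ coming from $S_0^c\times T_0^c$ is at most $g_1\Delta_1^2$. Elsewhere we use $|RH|\le K|\hat\alpha||\hat\beta|$. By (8),
$$\mathbb E\big[|\hat\alpha|1_{S_0}|\hat\beta|\big]\le\big(\sqrt{\pi(S_0)}+\theta\big)\Delta^2/2,$$
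and similarly for $T_0$. Hence
$$2\mathbb E[RH]\le(1-\eta)\Delta_1^2+\frac{10K\mu\theta}\eta\Delta^2\le(1-\eta)\Delta_1^2+2^{-16}\eta\Delta^2. \tag{17}$$

Insert (16) and (17) in (15). Apart from the error terms, the coefficients of $\Delta_1^2$ and $\Delta^2-\Delta_1^2$ are both at least $5\eta/8$. Therefore
$$\Phi(D)\ge\big(\tfrac58-\tfrac14-2^{-7}-2^{-16}-2^{-20}\big)\eta\Delta^2>0.\qquad\square$$

### A.4 Completion of the Proof

If $\theta=0$, replace it by a positive number small enough that the strict hypotheses of Theorem 1 persist. The inequalities (8) remain valid. We may thus assume $0<\eta<\ell\le1$. Write
$$\Xi=\mu^2h+\mu NK^2h^N=2^{-30}\eta^6.$$
Then $h<1$ and $\theta\le h^{(N+1)/2}\le h$. It follows that $\mu\theta\le\Xi$ and $(K\mu\theta)^2\le(K^2h^N)(\mu^2h)\le\Xi^2$. So $\theta$ satisfies the hypothesis of Lemma 4.

Take $\varepsilon=(16/\eta)^{2/(N+1)}h$. Then
$$\varepsilon\le16h/\eta,\qquad\varepsilon^N\le256h^N/\eta^2,\qquad\mu\varepsilon\le2^{-26}\eta^5,$$
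and Lemma 3 applies. Suppose that $Y\ne X$ has rank at most $r$ and $\Phi(Y-X)\le0$. The sets from Lemma 3 satisfy $\mu\pi(S),\mu\rho(T)\le2^{-25}\eta^5$, and
$$\mu\xi^2\le\frac{8\mu}\eta\Big(\frac{28\mu\varepsilon}\eta+6NK^2\varepsilon^N\Big)\le\frac{2^{14}\,\Xi}{\eta^3}=2^{-16}\eta^3.$$
Lemma 4 now gives $\Phi(Y-X)>0$, a contradiction. By (9), $f(Y)>f(X)$ for every $Y\neq X$ of rank at most $r$. □

## B Proof of Theorem 2

**The pattern.** Fix a power of two $n_0\ge r+q$, and let the integer $L$ tend to infinity. Divide both the rows and the columns of an $n\times n$ matrix into levels $I_1,\dots,I_N$, with $|I_l|=n_0L^{N-l}$. For a number $\lambda>0$ put
$$\Omega=\bigcup_{l+l'\le N+1}I_l\times I_{l'},\qquad W=\lambda1_\Omega.$$
Every row and column is observed on all of $I_1$, so it has $(1-O(1/L))n$ observed entries. The marginals $\pi=\rho$ are constant on each level, $\pi(I_l)\sim L^{1-l}$, and $w_{ij}/(\pi_i\pi_j)\to1$ uniformly on $\Omega$. There are $O(n^2L^{-N})$ missing entries. Comparison with the all-ones matrix gives $\sigma_2(1_\Omega)=O(nL^{-N/2})$, and hence $\theta=O(L^{-N/2})$.

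**The data.** Repeat each row of a Hadamard matrix of order $n_0$ exactly $L^{N-1}$ times. After scaling, its columns give $n_0$ orthonormal functions in $L^2(\pi)$, supported on $I_1$ and of constant modulus there. Choose distinct ones among them as $u^1,\dots,u^r$, $\phi_1$ and $\phi_{N+1},\dots,\phi_q$. For $2\le l\le N$ put $\phi_l=\pi(I_l)^{-1/2}1_{I_l}$. All these vectors are also mutually orthogonal in the ordinary inner product. Define
$$X=\sum_{a=1}^rs_au^a(u^a)^T,\qquad E=\sum_{l=1}^Ng_l\phi_l\phi_{N+1-l}^T,\qquad E'=E+\sum_{l=N+1}^qg_l\phi_l\phi_l^T.$$
These matrices are supported in $\Omega$. On $\Omega$ put $R_{ij}=E'_{ij}\pi_i\pi_j/w_{ij}$. Let $P$ be the ordinary orthogonal projector onto the span of the $u^a$, and let $P^\perp=I-P$. For $\lambda'\ge0$, define $\mathcal A$ and $b$ by
$$f(Y)=\lambda\sum_{(i,j)\in\Omega}(Y_{ij}-X_{ij}-R_{ij})^2+\lambda'\big(\|PYP^\perp\|_F^2+\|P^\perp YP\|_F^2\big).$$

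Then (6) holds, $G_{ij}=W_{ij}R_{ij}$, and $(\mathcal G\psi)(i)=\sum_j\pi_jE'_{ij}\psi_j$. Thus $X$ is stationary and has the prescribed $s_a$ and $g_l$. Moreover, $\mu=r/\pi(I_1)\to r$. A row or column with $d$ observed entries has normal matrix $\frac{|I_1|}{d\,\pi(I_1)}I$, so $\ell\to1$. Finally $K=O(L^{(N-1)/2})$, which gives $K\theta^{1-1/N}=O(1)$. None of these quantities depends on $\lambda$ or $\lambda'$.

**$X$ is not a global minimiser.** The matrix
$$Y_t=X-s_ru^r(u^r)^T+\Big(\sum_{l=1}^Nt^lg_l\phi_l\Big)\Big(\sum_{l=1}^Nt^{l-N-1}\phi_l\Big)^T$$
has rank at most $r$, and the $\lambda'$ term vanishes at it. On $I_l\times I_{l'}$, the last summand carries the factor $t^{l+l'-N-1}$. As $t\to\infty$, the difference $Y_t-X$ therefore tends to $E-s_ru^r(u^r)^T$ on $\Omega$. Hence
$$\lim_{t\to\infty}\frac{f(Y_t)-f(X)}\omega=(1+o(1))\Big(s_r^2+\sum_{l=1}^Ng_l^2\Big)-2\sum_{l=1}^Ng_l^2,$$
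which is negative for large $L$.

**The balanced factors are a local minimiser.** By Lemma 1(b), it suffices to make $X$ a local minimiser of (1) with $\|G\|_2<\sigma_r(X)$.

If $g_1<s_r$, take $\lambda=1$ and $\lambda'=0$, so that $\mathcal A$ is a sampling operator. Then $\|G\|_2/\sigma_r(X)\to g_1/s_r<1$. Since $K\theta\to0$, Lemma 4 with $S=T=\emptyset$ and a fixed small $\eta$ shows that $X$ is a local minimiser for large $L$.

In general, take $\lambda'=1$ and $\lambda$ so small that $\|G\|_2<\sigma_r(X)$. In block form relative to $P$, a matrix $Y$ of rank at most $r$ near $X$ has $Y_{22}=Y_{21}Y_{11}^{-1}Y_{12}$. Therefore
$$f(Y)-f(X)\ge\|Y_{12}\|_F^2+\|Y_{21}\|_F^2-2\|G\|_2\|Y_{11}^{-1}\|_2\|Y_{12}\|_F\|Y_{21}\|_F\ge0 \tag{18}$$
in a neighbourhood of $X$. □

For $N=1$ no entry is missing, and (18) also holds with $\lambda=1-\delta$ and $\lambda'=\delta$, provided $\|G\|_2<\sigma_r(X)$. The operator then satisfies (3), and $\sigma_{r+1}(Z)/\sigma_r(Z)=(1-\delta)g_1/s_r$ can be any number in $(1-\delta,1)$. So the constant $1-\delta$ that Theorem 1 gives under the RIP cannot be increased.
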